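# A Short Proof of the Stochastic Batch Perceptron Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the learning runtime guarantee for the kernelized Stochastic Batch Perceptron. An elementary inequality for a truncated hinge loss and one Gaussian shift replace the empirical process theory behind the original proof.

## 1. Introduction

We reprove the main theorem of Cotter, Shalev-Shwartz and Srebro (2012, Theorem D.2) on the Stochastic Batch Perceptron (SBP), an algorithm for training kernel Support Vector Machines (SVMs). Suppose that the kernel is bounded by one and that some predictor $u$ has expected hinge loss $\mathcal L(u)$. The theorem says that the SBP reaches misclassification error $\mathcal L(u)+\epsilon$ within

$$\tilde O\left(\kappa^3\,\frac{\|u\|^4}{\epsilon}\right),\qquad \kappa=\frac{\mathcal L(u)+\epsilon}{\epsilon},$$

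kernel evaluations. This is the product of $\kappa^2\|u\|^2$ iterations and $\kappa\|u\|^2/\epsilon$ training examples.

The difficult factor is the sample size, which must improve from $1/\epsilon^2$ to $1/\epsilon$ as $\mathcal L(u)$ shrinks. The original proof imports this "optimistic rate" from Srebro, Sridharan and Tewari (2010). Their argument rests on local Rademacher complexities, Dudley's entropy integral, and covering number estimates in terms of the fat-shattering dimension.

We show that none of these tools is needed. A suitably truncated hinge loss, averaged over any small symmetric perturbation, lies between the 0/1 loss and the hinge loss. Given this, the Gaussian PAC-Bayes argument of Langford and Shawe-Taylor (2002) yields the required sample size in a few lines, which we write out in full. We also shorten the optimization analysis, so that it involves neither minimax optimal pairs nor Pareto optimal solutions.

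## 2. Setup and Formulations

Let $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ be a kernel with a separable feature space $\mathcal H$. We represent an example $(x,y)$ by $z=y\Phi(x)$, and let $z_1,\dots,z_n$ be an i.i.d. sample. With $\ell(s)=(1-s)_+$ the hinge loss, put

$$\mathcal L_{0/1}(w)=\Pr\{\langle w,z\rangle\le0\},\qquad \mathcal L(w)=\mathbb E\,\ell(\langle w,z\rangle),\qquad \hat{\mathcal L}(w)=\frac1n\sum_{i=1}^n\ell(\langle w,z_i\rangle).$$

Fix a slack parameter $\nu>0$. The *water level* $\gamma(w)$ is the unique solution of

$$\sum_{i=1}^n\big(\gamma(w)-\langle w,z_i\rangle\big)_+=n\nu. \tag{2.1}$$

This is the slack-constrained objective of Hazan, Koren and Srebro (2011), but Equation 2.1 is all that we will use about it. Let $I(w)=\{i:\langle w,z_i\rangle<\gamma(w)\}$, which is nonempty, and let $\rho=\max_i\|z_i\|$.

The SBP (Cotter et al., 2012, Algorithm 1) starts at $w_0=0$. For $t=1,\dots,T$, it draws $i_t$ uniformly from $I(w_{t-1})$ and sets

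$$w_t=\mathcal P\left(w_{t-1}+\frac{z_{i_t}}{\rho\sqrt t}\right),$$

where $\mathcal P$ is the projection onto the unit ball. Its output is

$$\hat w=\frac{\bar w}{\gamma(\bar w)},\qquad \bar w=\frac1T\sum_{t=1}^Tw_t.$$

If a denominator vanishes, we take the output to be zero.

The algorithm stores the responses $\langle w_t,z_i\rangle$, and updates them and $\|w_t\|$ from one row of the Gram matrix per iteration. Computing $\rho$ takes the diagonal. The number of kernel evaluations and the support size therefore satisfy

$$\#K\le n(T+1),\qquad \#S\le T. \tag{2.2}$$

## 3. Analysis of the Stochastic Batch Perceptron

We need one lemma on generalization and one on optimization. Until Section 3.4, assume that $\|z\|\le1$.

### 3.1 Warmup: A Step Loss

As motivation, recall how PAC-Bayes margin bounds are proved. One adds Gaussian noise to $w$ and evaluates the step loss $\mathbf 1\{s\le\theta/2\}$. If the noise moves the response $s$ by less than $\theta/2$, then the noisy loss lies between $\mathbf 1\{s\le0\}$ and $\mathbf 1\{s\le\theta\}$. Noise this small costs a complexity term of order $\|w\|^2/\theta^2$.

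To reach the hinge loss, one would use $\mathbf 1\{s\le\theta\}\le\ell(s)/(1-\theta)$. We can afford the factor $1/(1-\theta)$ only if $\theta=O(1/\kappa)$, and the sample size is then too large by a factor of $\kappa^2$. We therefore want a loss that tolerates noise of *constant* size without losing any multiplicative factor.

### 3.2 The Truncated Hinge Loss

Symmetric noise cancels wherever the loss is linear. Accordingly, define

$$\phi(s)=\begin{cases}\min(2,\,1-s)& s\le1/2,\\ 0& s>1/2.\end{cases}$$

This function is nonincreasing and takes values in $[0,2]$. For every $s\in\mathbb R$ and $|\xi|\le1/4$,

$$\mathbf 1\{s\le0\}\ \le\ \frac{\phi(s+\xi)+\phi(s-\xi)}2\ \le\ \ell(s). \tag{3.1}$$

For the left inequality, if $s\le0$ then the average is at least $(\phi(\xi)+\phi(-\xi))/2=1$. For the right inequality, if $s>3/4$ then both terms vanish. Otherwise $s\pm\xi\le1$, so $\phi(s\pm\xi)\le1-s\mp\xi$, and the average is at most $1-s$.

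Using $\phi$ in place of the step loss gives the bound that we need.

**Lemma 3.1** (Proof in Appendix A). *Fix $\lambda,p,\delta\in(0,1)$. With probability at least $1-\delta$ over the sample, every $w\in\mathcal H$ satisfies*

$$(1-\lambda)\,\mathcal L_{0/1}(w)\le\hat{\mathcal L}(w)+3p+\frac{16\|w\|^2\log(2/p)+\log(1/\delta)}{\lambda n}.$$

### 3.3 Supergradients of $\gamma(w)$

For any $v$ and $w$, Equation 2.1 gives

$$\sum_{i\in I(w)}\big(\gamma(v)-\langle v,z_i\rangle\big)\ \le\ n\nu\ =\ \sum_{i\in I(w)}\big(\gamma(w)-\langle w,z_i\rangle\big).$$

Rearranging,

$$\gamma(v)-\gamma(w)\le\frac1{|I(w)|}\sum_{i\in I(w)}\langle v-w,z_i\rangle. \tag{3.2}$$

The expected SBP step direction is thus a supergradient of $\gamma$, and the usual telescoping argument (Zinkevich, 2003) applies.

**Lemma 3.2** (Proof in Appendix A). *Fix a sample with $0<\rho\le1$, a vector $v$ with $\|v\|\le1$, and $\delta\in(0,1)$. With probability at least $1-\delta$ over the draws of the SBP,*

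$$\gamma(\bar w)\ge\gamma(v)-\frac{4+\sqrt{8\log(1/\delta)}}{\sqrt T}.$$

### 3.4 Learning Runtime

If $\nu$ is slightly larger than $\mathcal L(u)/\|u\|$, then with high probability $u/\|u\|$ has water level at least $1/\|u\|$. By Lemma 3.2, $\bar w$ nearly reaches this level. The output has empirical hinge loss exactly $\nu/\gamma(\bar w)$, which is then close to $\mathcal L(u)$. Lemma 3.1 converts this into a bound on its error.

**Theorem 3.3** (Proof in Appendix B). *Suppose that $K(x,x)\le r^2$ almost surely. Let $u\in\mathcal H$ and $\epsilon,\delta\in(0,1)$. There are values of $n$, $T$ and $\nu$, depending only on $r,\|u\|,\mathcal L(u),\epsilon$ and $\delta$, for which the SBP satisfies*

$$\mathcal L_{0/1}(\hat w)\le\mathcal L(u)+\epsilon$$

*with probability at least $1-\delta$, and*

$$\#K=O\left(\left(\frac{\mathcal L(u)+\epsilon}{\epsilon}\right)^3\frac{r^4\|u\|^4}{\epsilon}\,\log\frac3\delta\,\log\frac3{\epsilon\delta}\right),$$

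$$\#S=O\left(\left(\frac{\mathcal L(u)+\epsilon}{\epsilon}\right)^2r^2\|u\|^2\log\frac3\delta\right).$$

*The implied constants are absolute.*

The original statement prints $r^3$ where we have $r^4$. Under that paper's standing assumption $K\le1$, one may take $r\le1$, so our bound implies the printed one. For unrestricted $r$, the exponent must be four. Indeed, multiplying $\Phi$ by $c$ and dividing $u$ by $c$ leaves the learning problem unchanged, but sends $r^3\|u\|^4$ to zero as $c\to\infty$.

## 4. Relationship to Other Analyses

Table 1 compares the two proofs of the theorem.

*Table 1: The main ingredients of each proof.*

| | Cotter et al. (2012) | This paper |
|---|---|---|
| Generalization | Localization, chaining and fat-shattering, via Srebro et al. (2010) | Equation 3.1 and a Gaussian shift |
| Supergradients | Characterization of minimax optimal pairs | Equation 3.2 |
| Rescaling | Pareto suboptimality lemma of Hazan et al. (2011) | $\hat{\mathcal L}(\hat w)=\nu/\gamma(\bar w)$ |
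| Choice of $\nu$ | Defined by an empirical minimizer | Fixed before sampling |
| Logarithm multiplying $\lVert u\rVert^2$ in $n$ | $\log^3n$ | $\log(1/\epsilon)$ |

### 4.1 The Original Proof

Our optimization argument is a streamlined version of that of Cotter et al. (2012), and the division into an optimization step and a generalization step is also theirs. The substantive change is Lemma 3.1, which replaces the uniform convergence statement in their Lemma D.1.

Placing a bounded surrogate between the 0/1 and hinge losses is not a new idea. As we recall it, this is how Cotter (2013, Chapter 1) derives that lemma from the theorem of Srebro et al. (2010) on smooth losses. That theorem covers arbitrary hypothesis classes. Ours covers only linear predictors in a Hilbert space, which is all that the SBP requires.

### 4.2 PAC-Bayes Bounds

The closest arguments to ours are the Gaussian margin bounds of Langford and Shawe-Taylor (2002), McAllester (2003), and Biggs and Guedj (2022). We take the perturbation and change of measure from this work, and the fixed-$\lambda$ exponential moment is in the style of Catoni (2007).

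These margin bounds control the error by the empirical margin error. Using one at a single margin loses the factor $\kappa^2$ of Section 3.1, while averaging over margins adds another step and further logarithms. Our contribution is to use Equation 3.1, which reaches the hinge loss directly at a single noise level.

Lemire Paquin, Chaib-Draa and Giguère (2026) derandomize PAC-Bayes bounds for smooth losses using Rademacher complexity. Their correction terms are of order $1/\sqrt n$, which is too large here when $\mathcal L(u)$ is small.

### 4.3 Sharp Margin Bounds

With considerably longer arguments, Larsen and Schalburg (2025) determine the exact logarithmic factors in uniform margin bounds. Hanneke and Kontorovich (2026) prove a bound with no logarithm of the sample size for the exact hard-margin SVM. That result does not cover approximate solutions or non-separable data.

## 5. Summary and Discussion

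The SBP guarantee follows from two elementary inequalities, Equations 3.1 and 3.2, together with textbook probability. Since Lemma 3.1 holds uniformly over $w$, it applies equally to any other SVM solver that controls the norm and the empirical hinge loss of its output. We do not know whether an argument specific to the SBP can remove the remaining $\log(1/\epsilon)$ factor.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

We use two textbook facts.

*Gaussian shift (Cameron–Martin).* Fix an orthonormal basis of $\mathcal H$, and let $G$ have independent $N(0,\sigma^2)$ coordinates. For $w\in\mathcal H$ and measurable $h\ge0$,

$$\mathbb E\,h(G)=\mathbb E\left[h(w+G)\exp\left(-\frac{\langle G,w\rangle}{\sigma^2}-\frac{\|w\|^2}{2\sigma^2}\right)\right]. \tag{A.1}$$

In finite dimension this is a change of variables. In infinite dimension, for a sequence $v$ we read $\langle v,z\rangle$ as $\sum_kv_kz_k$, or as zero if the series diverges. For each $z\in\mathcal H$, the series $\langle G,z\rangle$ converges almost surely and has law $N(0,\sigma^2\|z\|^2)$.

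*Azuma–Hoeffding.* If $X_1,\dots,X_T\in[-2,2]$ is an adapted sequence, then with probability at least $1-\delta$,

$$\sum_{t=1}^T\mathbb E[X_t\mid\text{past}]\le\sum_{t=1}^TX_t+\sqrt{8T\log(1/\delta)}. \tag{A.2}$$

**Proof of Lemma 3.1.** Take $G$ as above, with $1/\sigma^2=32\log(2/p)$. For $\|z\|\le1$, the variable $\xi=\langle G,z\rangle$ is symmetric, and $\Pr\{|\xi|>1/4\}\le2e^{-1/(32\sigma^2)}=p$. Since $0\le\phi\le2$, Equation 3.1 gives, for every $w$,

$$\mathbf 1\{\langle w,z\rangle\le0\}-p\ \le\ \mathbb E_G\,\phi(\langle w+G,z\rangle)\ \le\ \ell(\langle w,z\rangle)+2p. \tag{A.3}$$

Define

$$F(v)=\lambda\sum_{i=1}^n\Big((1-\lambda)\,\mathbb E_z\phi(\langle v,z\rangle)-\phi(\langle v,z_i\rangle)\Big).$$

A random variable $a\in[0,2]$ satisfies

$$\mathbb Ee^{-\lambda a}\le\mathbb E\left[1-\lambda a+\tfrac12\lambda^2a^2\right]\le1-\lambda(1-\lambda)\mathbb Ea\le e^{-\lambda(1-\lambda)\mathbb Ea}.$$

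By independence, $e^{F(v)}$ therefore has expectation at most one over the sample, for each fixed $v$. By Fubini's theorem and Markov's inequality, $\mathbb E_Ge^{F(G)}\le1/\delta$ with probability at least $1-\delta$ over the sample.

This event does not involve $w$. On it, for every $w$,

$$\begin{aligned}\log\frac1\delta\ \ge\ \log\mathbb E_Ge^{F(G)}\ &\ge\ \mathbb E_GF(w+G)-\frac{\|w\|^2}{2\sigma^2}\\ &\ge\ \lambda n\Big((1-\lambda)\mathcal L_{0/1}(w)-\hat{\mathcal L}(w)-3p\Big)-16\|w\|^2\log\frac2p.\end{aligned}$$

The second inequality is Equation A.1 with $h=e^F$, followed by Jensen's inequality. The third is Equation A.3. Dividing by $\lambda n$ proves the lemma. $\square$

**Proof of Lemma 3.2.** For the analysis only, run one extra iteration. Put $X_t=\langle v-w_t,z_{i_{t+1}}\rangle\in[-2,2]$ and $d_t=\|v-w_t\|^2\le4$. Projection does not increase the distance to $v$, so

$$d_{t+1}\le d_t-\frac{2X_t}{\rho\sqrt{t+1}}+\frac1{t+1}.$$

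Multiplying by $\sqrt{t+1}$ and summing by parts,

$$\frac2\rho\sum_{t=1}^TX_t\le\sum_{t=1}^T\left(\sqrt{t+1}\,(d_t-d_{t+1})+\frac1{\sqrt{t+1}}\right)\le4\sqrt{T+1}+2\sqrt T\le8\sqrt T.$$

Hence $\sum_tX_t\le4\sqrt T$. Equation 3.2 says that $\gamma(v)-\gamma(w_t)\le\mathbb E[X_t\mid i_1,\dots,i_t]$. By Equation A.2, with probability at least $1-\delta$,

$$\gamma(v)-\frac1T\sum_{t=1}^T\gamma(w_t)\le\frac{4+\sqrt{8\log(1/\delta)}}{\sqrt T}.$$

Finally, apply Equation 3.2 with $(w_t,\bar w)$ in place of $(v,w)$, and average over $t$. The right side averages to zero, so $\frac1T\sum_t\gamma(w_t)\le\gamma(\bar w)$. $\square$

## Appendix B. Proof of Theorem 3.3

**Normalization.** Write $L=\mathcal L(u)$. If $L+\epsilon\ge1$, then the zero predictor suffices and no work is needed. Assume that $L+\epsilon<1$, so that $u\ne0$.

Replacing $(z,u,\nu)$ by $(z/r,\,ru,\,\nu/r)$ changes neither the iterates nor the output's predictions. We may therefore take $r=1$, and write $R=\|u\|$.

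We may also take $R\ge1$. If $R<1$, replace $(u,\epsilon)$ by $(u/R,\epsilon/R)$. Since $\ell(s)=1-s$ on $[-1,1]$, this divides the positive number $1-L-\epsilon$ by $R$, and so decreases the target error $L+\epsilon$. It also preserves $R/\epsilon$ and increases $\epsilon$, so neither claimed bound increases.

**Parameters.** Let $\Lambda=\log(3/\delta)\ge1$ and $M=64R^2\log(16/\epsilon)+2R\Lambda$. Choose

$$\lambda=\frac{\epsilon}{8(L+\epsilon)},\qquad \nu=\frac{L+\epsilon/4}{R},\qquad T=\left\lceil\frac{49R^2\Lambda}{\lambda^2}\right\rceil,\qquad n=\left\lceil\frac{8M}{\lambda\epsilon}\right\rceil.$$

Since $\lambda=1/(8\kappa)$, Equation 2.2 gives the stated bounds on $\#K$ and $\#S$. To bound the error we use three events, each failing with probability at most $\delta/3$.

**The reference predictor.** The variables $a_i=\ell(\langle u,z_i\rangle)/(2R)$ lie in $[0,1]$, so $\mathbb Ee^{\lambda a_i}\le1+\lambda(1+\lambda)\mathbb Ea_i\le e^{\lambda(1+\lambda)\mathbb Ea_i}$. By Markov's inequality for $e^{\lambda\sum_ia_i}$, with probability at least $1-\delta/3$,

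$$\hat{\mathcal L}(u)\le(1+\lambda)L+\frac{2R\Lambda}{\lambda n}\le L+\frac\epsilon4=R\nu.$$

Equivalently, $\sum_i(1/R-\langle u/R,z_i\rangle)_+\le n\nu$, so Equation 2.1 gives $\gamma(u/R)\ge1/R$. Also $\hat{\mathcal L}(u)<1$, which forces $\rho>0$.

**Optimization.** Condition on such a sample, and apply Lemma 3.2 with $v=u/R$. With probability at least $1-\delta/3$,

$$\gamma(\bar w)\ge\frac1R-7\sqrt{\frac\Lambda T}\ge\frac{1-\lambda}R.$$

Thus $\|\hat w\|\le R/(1-\lambda)\le2R$. Dividing Equation 2.1 at $\bar w$ by $n\gamma(\bar w)$ gives

$$\hat{\mathcal L}(\hat w)=\frac{\nu}{\gamma(\bar w)}\le\frac{L+\epsilon/4}{1-\lambda}\le L+\frac{3\epsilon}8,$$

where the last step uses $\lambda(L+3\epsilon/8)\le\epsilon/8$.

**Generalization.** Apply Lemma 3.1 with $p=\epsilon/8$ and confidence parameter $\delta/3$. Its conclusion holds for all $w$ simultaneously, and in particular for $\hat w$. On the intersection of the three events,

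$$(1-\lambda)\,\mathcal L_{0/1}(\hat w)\le L+\frac{3\epsilon}8+\frac{3\epsilon}8+\frac M{\lambda n}\le L+\frac{7\epsilon}8=(1-\lambda)(L+\epsilon).$$

Hence $\mathcal L_{0/1}(\hat w)\le\mathcal L(u)+\epsilon$ with probability at least $1-\delta$. $\square$
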